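\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}\def\B{{\mathcal B}}\def\K{{\mathcal K}}\def\L{{\mathcal L}}
\def\R{{\mathcal R}}\def\S{{\mathcal S}}\def\T{{\mathcal T}}
\def\X{{\mathcal X}}\def\Y{{\mathcal Y}}\def\Z{{\mathcal Z}}
\def\E{{\mathbb E}}\def\P{{\mathbb P}}\def\Q{{\mathbb Q}}
\DeclareMathOperator{\Prox}{Prox}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Square-Root Error Bound and Moderate-Accuracy Rates of Proximal Generalized ADMM for Convex Programs with Gaussian Data and Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wang \& Xiao [{\tt arXiv:2208.08805}] showed that the proximal generalized alternating direction method of multipliers (p-GADMM) converges linearly when the inverse of the KKT mapping is calm. Calmness is hard to verify, and its modulus can grow with the dimension. We obtain rates for Gaussian data that need no such condition. Consider arbitrary closed proper convex functions of $N$ variables, a Gaussian linear term in the objective, and proportionally many Gaussian equality constraints. With high probability, within unit distance of any KKT point of bounded norm, the distance to that point is at most $C(\text{residual}^{1/2}+N^{-1/6})$. The constant $C$ depends neither on $N$ nor on the functions, and the exponent $1/2$ cannot be increased. Up to the same additive term, p-GADMM with fixed parameters, bounded proximal terms and a bounded starting point comes within distance $O(k^{-1/2})$ in $k$ iterations, and a restarted version within $O(1/k)$. For the linearized version that updates both blocks in parallel, started independently of the data, we prove $O(1/k)$ without restarts. The main tool is a dimension-free isoperimetric inequality for Jacobians of proximal mappings.
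\end{abstract}

\section{Introduction}
Let $\Y$ and $\Z$ be Euclidean spaces whose dimensions add up to $N$, and let $\X=\mathbb R^m$. We study the convex composite problem
\begin{equation}\label{P}
\min\ f(y)+g(z)-\langle d,(y,z)\rangle\qquad\text{s.t.}\quad \A^*y+\B^*z=b,
\end{equation}
where $f$ and $g$ are closed proper convex functions, $\A:\X\to\Y$ and $\B:\X\to\Z$ are linear, $b\in\X$ and $d\in\Y\times\Z$. The linear term is written separately because it will be random. Linear programs, semidefinite programs and basis pursuit all have this form.

The alternating direction method of multipliers (ADMM) of Glowinski \& Marroco \cite{GlM} and Gabay \& Mercier \cite{GaM} minimizes the augmented Lagrangian
\[
\L_\sigma(y,z;x):=f(y)+g(z)-\langle d,(y,z)\rangle-\langle x,\A^*y+\B^*z-b\rangle+\tfrac\sigma2\|\A^*y+\B^*z-b\|^2
\]
one block at a time. Eckstein \& Bertsekas \cite{EB} introduced a relaxation factor $\rho\in(0,2)$, and Fazel et al.\ \cite{FPST} introduced semidefinite proximal terms $\S$ and $\T$. Xiao, Chen \& Li \cite{XCL} combined the two in p-GADMM. With $\omega=(y,z,x)$, it reads
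\begin{equation}\label{alg}
\begin{cases}
y^k:=\arg\min_y\ \L_\sigma(y,\tilde z^k;\tilde x^k)+\frac12\|y-\tilde y^k\|_\S^2,\\
x^k:=\tilde x^k-\sigma(\A^*y^k+\B^*\tilde z^k-b),\\
z^k:=\arg\min_z\ \L_\sigma(y^k,z;x^k)+\frac12\|z-\tilde z^k\|_\T^2,\\
\tilde\omega^{k+1}:=\tilde\omega^k+\rho(\omega^k-\tilde\omega^k).
\end{cases}
\end{equation}

If one assumes only that a Karush--Kuhn--Tucker (KKT) point exists, the KKT residual is $O(k^{-1/2})$. Chen et al.\ \cite{CSYZZ} showed that this is the exact worst-case order for the classical ADMM. The distance to the solution has no rate that is uniform over problems. Better estimates come from error bounds. Han, Sun \& Zhang \cite{HSZ} proved linear convergence of the semi-proximal ADMM under calmness, and Wang \& Xiao \cite{WX} did so for (\ref{alg}) with positive definite $\S$ and $\T$. Borwein, Li \& Tam \cite{BLT} derived sublinear rates from H\"older error bounds. Linear error bounds are available for piecewise polyhedral mappings \cite{Rob} and near strictly complementary solutions of standard conic programs \cite{KJY,DLY}, with constants that depend on the instance. For random linear programs, Xiong \cite{Xi} proved iteration bounds for a restarted primal-dual method that are polynomial in the dimension.

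These results do not explain the observation from which \cite{WX} starts, that p-GADMM reaches moderate accuracy quickly on high-dimensional problems. For that one needs an error bound whose exponent and constant do not deteriorate with the dimension. We prove one for \emph{all} closed proper convex $f$ and $g$, provided that $\A,\B,b,d$ are Gaussian and $m$ is proportional to $N$. With high probability, the following hold at every KKT point $\bar\omega$ of norm at most $R$. The constant $C$ depends on $R$, on the range of $m/N$ and on the parameters of the method, but not on $N$, $f$ or $g$.
\begin{itemize}
\item The KKT residual $\R$ satisfies $\min\{1,\|\omega-\bar\omega\|\}\le C(\|\R(\omega)\|^{1/2}+N^{-1/6})$ for all $\omega$ (Theorem \ref{thEB}). A piecewise linear objective shows that the exponent $1/2$ is optimal (Proposition \ref{sharp}). In this sense, no convex objective is worse than a piecewise linear one.
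\item From any bounded starting point, and with bounded proximal terms, (\ref{alg}) reaches distance $C(k^{-1/2}+N^{-1/6})$. A restarted version reaches $C(1/k+N^{-1/6})$ (Theorem \ref{thGen}).
\item The parallel linearized p-GADMM, from a bounded starting point that does not depend on the data, reaches distance $C(1/k+N^{-1/6})$ without restarts or averaging. Its residual is $O(k^{-3/2})$ for $k\le N^{1/6}$ (Theorem \ref{thLin}).
\end{itemize}

The reason that $f$ and $g$ can be arbitrary is Theorem \ref{thIso}, an inequality for proximal mappings that we believe to be new. It is a matrix analogue of the Gaussian isoperimetric inequality in its semigroup form \cite{Led}. Its proof uses the identity behind Liouville's theorem on isometries, in the spirit of geometric rigidity \cite{FJM}. Our other tools are adapted from earlier work. Gordon's comparison theorem \cite{Gor,TOH} is a standard tool for random convex programs. Celentano, Fan \& Mei \cite{CFM} applied a Gaussian comparison after conditioning on a critical point through the Kac--Rice formula, and we proceed in the same order. Theorem \ref{thLin} uses Bolthausen's conditioning technique \cite{Bol,BM} and an energy with a cross term, as in hypocoercivity \cite{Vil}.

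Section \ref{sec2} fixes the model and collects Gaussian estimates. Section \ref{sec3} proves the error bound, Section \ref{sec4} derives the convergence rates, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
\subsection{Notations and basic concepts}
Write $u=(y,z)\in\mathbb R^N$, $h(u)=f(y)+g(z)$, $Gu=\A^*y+\B^*z$ and $\omega=(u,x)$. Let $\mathbf B$ denote a closed unit ball. The mapping $\Prox_h$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $D$ exists almost everywhere and is symmetric, with $0\preceq D\preceq I$. The pairs $(\Prox_h(w),w-\Prox_h(w))$ parametrize the graph of $\partial h$.

The set $\bar\Omega$ of KKT points is the zero set of each of the mappings
\[
\K(\omega):=\big(\partial h(u)-d-G^\top x,\ Gu-b\big),\qquad
\R(\omega):=\big(u-\Prox_h(u+d+G^\top x),\ Gu-b\big).
\]
The first is monotone, and $\|\R(\omega)\|\le\|r\|$ for every $r\in\K(\omega)$.

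Given $\bar v\in\partial h(\bar u)$, we call $(p,q)$ an \emph{increment} if $\bar v+q\in\partial h(\bar u+p)$. Cyclic monotonicity on three points shows that any two increments satisfy
\begin{equation}\label{cyc}
\langle p,q'\rangle\le\langle p,q\rangle+\langle p',q'\rangle .
\end{equation}
Let $\bar\omega\in\bar\Omega$, $\bar v=d+G^\top\bar x$ and $\omega-\bar\omega=(p,\nu)$. Each $r\in\K(\omega)$ then comes from an increment $(p,q)$, with
\begin{equation}\label{res}
r=(r_1,r_2)=(q-G^\top\nu,\ Gp),\qquad \langle r,\omega-\bar\omega\rangle=\langle p,q\rangle\ge0 .
\end{equation}

We call a vector or matrix \emph{Gaussian} if its entries are independent $\mathcal N(0,1/N)$ variables, whatever its size.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are deterministic, closed, proper and convex. The data $G,b,d$ are independent and Gaussian. The ratio $\delta:=m/N$ lies in $[\delta_0,1-\delta_0]$ for a fixed $\delta_0>0$.
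\end{assumption}

This assumption is in force throughout. It makes $\|G\|$, $\|b\|$ and $\|d\|$ of order one, so we consider KKT points of norm at most a fixed $R\ge1$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\delta_0$ and $R$, and in Section \ref{sec4} also on the parameters of the method. We always suppose that $N\ge C$, and we put
\[
\epsilon_N:=N^{-1/6},\qquad \eta:=N^{-1/5},\qquad n:=\lfloor N^{1/5}\rfloor .
\]

\subsection{Gaussian estimates and bounded solutions}
We use three standard facts.
\begin{itemize}
\item[(G1)] (Concentration \cite{DS}.) A real $L$-Lipschitz function of a Gaussian vector deviates from its mean by more than $s$ with probability at most $Ce^{-cNs^2/L^2}$. If it is nonnegative, the mean may be replaced by the $L^2$-norm. By polarization, for $s\le1$ the same bound holds for the deviation of $\langle F_1,F_2\rangle$ from its mean, if the vector functions $F_i$ are $L$-Lipschitz and $\E\|F_i\|^2\le1$.
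\item[(G2)] (Singular values \cite{DS}.) For $j\le l$, the singular values of an $l\times j$ Gaussian matrix lie within $\sqrt{j/N}+s$ of $\sqrt{l/N}$, except with probability $2e^{-Ns^2/2}$. In particular, $\P(\|G\|>2)\le e^{-cN}$.
\item[(G3)] (Gordon's theorem \cite{Gor,TOH}.) Let $i$ range over a $\sigma$-compact set and $j$ over a compact set, and let $p_i$, $\lambda_j$ and $\psi_{ij}$ depend continuously on them. For independent Gaussian $H,\xi,\chi$,
\[
\P\Big(\inf_i\max_j\big[\langle\lambda_j,Hp_i\rangle+\psi_{ij}\big]<0\Big)\le
2\,\P\Big(\inf_i\max_j\big[\|\lambda_j\|\langle\xi,p_i\rangle+\|p_i\|\langle\chi,\lambda_j\rangle+\psi_{ij}\big]<0\Big).
\]
We call the expression on the right the \emph{comparison process}.
\end{itemize}

The next lemma is a form of the conditioning technique of \cite{Bol,BM}.

\begin{lemma}\label{cond}
Let $H$ be an $l\times N$ Gaussian matrix with $l\ge n$. Suppose that the products $Hp_1,H^\top p_1',\dots,Hp_n,H^\top p_n'$ are formed in this order, each vector $p_i$ or $p_j'$ being a measurable function of the earlier products. On a larger probability space there are independent Gaussian vectors $\chi_1,\dots,\chi_n\in\mathbb R^l$ and $\xi_1,\dots,\xi_n\in\mathbb R^N$, an $n\times n$ Gaussian matrix $\Xi$, and orthonormal systems $(e_i)_{i\le n}$ and $(e_j')_{j\le n}$ whose spans contain the $p_i$ and the $p_j'$ respectively, such that $A_0:=\sum\chi_ie_i^\top$ and $B:=\sum\xi_je_j'^\top$ satisfy
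\[
\|(H-A_0-B^\top)p_i\|\le\|\Xi\|\|p_i\|,\qquad \|(H^\top-A_0^\top-B)p_j'\|\le\|\Xi\|\|p_j'\|.
\]
\end{lemma}
\begin{proof}
Obtain $e_1,e_1',e_2,\dots$ by Gram--Schmidt. When a vector lies in the span of its predecessors, add a new unit vector by a fixed measurable rule. Take $\Xi$ independent of $H$, and put
\[
\chi_i:=He_i+\sum_{j<i}\big(\Xi_{ji}-\langle e_j',He_i\rangle\big)e_j',\qquad
\xi_j:=H^\top e_j'+\sum_{i\le j}\big(\Xi_{ji}-\langle e_j',He_i\rangle\big)e_i .
\]
Given the earlier products with the basis vectors, the compression of $H$ to the orthogonal complements of these vectors is still Gaussian. Each entry of $\Xi$ is used once. Hence each of $\chi_1,\xi_1,\chi_2,\dots$ is Gaussian given its predecessors. Substitution shows that $H-A_0-B^\top+\sum\Xi_{ji}e_j'e_i^\top$ annihilates every $e_i$, and that its transpose annihilates every $e_j'$.
\end{proof}

Our theorems concern KKT points of bounded norm. Here is a sufficient condition for their existence.

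\begin{proposition}\label{bdd}
There is $\varepsilon_0>0$, depending only on $\delta_0$, with the following property. Suppose that for some $s\ge1/\varepsilon_0$ and $L>0$, a Gaussian $\xi\in\mathbb R^N$ satisfies
\[
\E\dist(s\xi,\{h\le L\})\le\varepsilon_0s\qquad\text{and}\qquad \E\dist(s\xi,\{h^*\le L\})\le\varepsilon_0s,
\]
where $h^*$ is the conjugate of $h$. Then, with probability at least $1-e^{-cN}$, there is a KKT point of norm at most $4L+14s$.
\end{proposition}
\begin{proof}
Let $K_1$ and $K_2$ be the intersections of the two sublevel sets with $2s\mathbf B$, and let $\chi\in\mathbb R^m$ be Gaussian. Except with probability $e^{-cN}$, the norms $\|\xi\|$ and $\|\chi\|$ are within $\varepsilon_0$ of $1$ and $\sqrt\delta$, and there are $u_\xi\in K_1$ and $v_\xi\in K_2$ within $2\varepsilon_0s$ of $s\xi$ and $-s\xi$. Consider
\[
\min_{\|x\|=1}\max_{u\in K_1}\langle x,Gu\rangle\qquad\text{and}\qquad
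\min_{\|u\|=1}\Big[s\|Gu\|+\max_{v\in K_2}\langle v,u\rangle\Big].
\]
Inserting $u_\xi$ and $v_\xi$ bounds the comparison processes from below by $s(1-\sqrt\delta-C\varepsilon_0)$ and $s(\sqrt\delta-3\varepsilon_0)$. So for small $\varepsilon_0$, except with probability $e^{-cN}$, both minima are at least $3$ and $\|b\|,\|d\|\le2$. Then $GK_1\supseteq3\mathbf B$, and the Fenchel inequality gives $h(u)-\langle d,u\rangle\ge\|u\|-s\|Gu\|-L$. Thus (\ref{P}) has a minimizer of norm at most $2L+6s$. Its optimal value is a convex function of the right-hand side, bounded in modulus by $L+4s$ on $3\mathbf B$. A subgradient of this function at $b$ is a multiplier of norm at most $2L+8s$.
\end{proof}

The hypothesis holds, with constants independent of $N$, if $h-\frac12\|\cdot\|^2$ is bounded uniformly in $N$. Truncating the entries or the eigenvalues of $s\xi$ shows that it also holds in the following two cases when $\Lambda$ is a large constant. The first is $h(u)=\Lambda\|u\|_1/\sqrt N$. In the second, $h(u)=\Lambda\langle e,u\rangle$ on $\{u:u+\Lambda e\in K\}$ and $+\infty$ elsewhere, where $K$ is the nonnegative orthant or the semidefinite cone and $e$ is the all-ones vector or the identity, scaled to unit norm.

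\section{Square-root error bound}\label{sec3}
This section has three steps. We prove an inequality for proximal mappings, describe the law of a KKT point, and combine the two.

\subsection{An isoperimetric inequality for proximal mappings}
\begin{theorem}\label{thIso}
Let $D$ be the Jacobian of the proximal mapping of a closed proper convex function on $\mathbb R^N$, where $N\ge1$ is arbitrary. For independent $Z,Z'\sim\mathcal N(0,I)$, put
\[
\phi(r):=\E\tr\Big[D(Z)\Big(I-D\big(rZ+\sqrt{1-r^2}\,Z'\big)\Big)\Big],\qquad 0\le r\le1 .
\]
Then $\phi$ is nonincreasing and $\phi(r)\ge\frac1{13}\sqrt{1-r}\,\phi(0)$.
\end{theorem}

It matters that $D$ is a Jacobian. If $D(Z)$ is replaced by the projection onto $(\cos Z_1,\sin Z_1)$ in $\mathbb R^2$, then $\phi(0)>0$ but $\phi(r)\le2(1-r)$.

\begin{proof}
The field $J:=2D-I$ is the Hessian of a $C^{1,1}$ function, and $\|J\|\le1$. Write $\|\cdot\|_2$ for the $L^2$-norm, under $\mathcal N(0,I)$, of the Frobenius norm. Let $J=\sum_{j\ge0}J_j$ be the expansion by Hermite degree, and let $w_j:=\|J_j\|_2^2$. Then $\sum w_j\le N$, $\|\nabla J_j\|_2^2=jw_j$ and $\|\nabla^2J_j\|_2^2=j(j-1)w_j$. Put
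\[
U_aJ(z):=\E J\big(az+\sqrt{1-a^2}\,Z'\big)=\sum_ja^jJ_j(z),\qquad K(r):=4\phi(r)=N-\sum_jw_jr^j .
\]
The last formula shows that $\phi$ is nonnegative and nonincreasing.

We regard a tensor of order three as an $N\times N^2$ matrix. For a unit vector $e$, Gaussian integration by parts gives
\[
\partial_l(U_aJ)(z)e=\frac a{\sqrt{1-a^2}}\,\E\big[Z_l'\,J\big(az+\sqrt{1-a^2}\,Z'\big)e\big].
\]
Bessel's inequality therefore yields $\|\nabla U_aJ\|_{\rm op}\le a/\sqrt{1-a^2}$ everywhere.

Fix $r\in(0,1)$, put $s:=\sqrt{1-r}$, and define
\[
F:=U_{\sqrt r}J,\qquad T:=\nabla F,\qquad X:=I-F^2,\qquad W:=\sum_{j\ge1}\frac{\nabla J_j}j=\int_0^1\nabla U_aJ\,\frac{da}a .
\]
We have $0\preceq X\preceq I$. Using $jr^j(1-r)\le1-r^j$ for the bound on $\|T\|_2$, we obtain
\begin{gather*}
\|X\|_2^2\le\E\tr X=K(r),\qquad \|T\|_{\rm op}\le\frac1s,\qquad \|T\|_2^2=\sum_jjr^jw_j\le\frac{K(r)}{s^2},\\
\|W\|_{\rm op}\le\frac\pi2,\qquad \|W\|_2^2+\|\nabla W\|_2^2=\sum_{j\ge1}w_j\le K(0),\qquad
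\E\langle T,W\rangle=K(0)-K(\sqrt r)\ge K(0)-K(r).
\end{gather*}
Since $I=X+F^2$, we have $\langle T,W\rangle=\langle XT,W\rangle+\langle FT,V\rangle$ with $V:=FW$. The first term is at most $\|T\|_{\rm op}\|W\|_{\rm op}\tr X$, so its mean is at most $\pi K(r)/(2s)$.

Because $F$ is a smooth Hessian, $T$ is symmetric in all three indices. Hence $-\partial_lX_{ij}=(FT)_{ijl}+(FT)_{jil}$, and adding three such identities gives
\begin{equation}\label{liou}
2(FT)_{lij}=\partial_lX_{ij}-\partial_iX_{jl}-\partial_jX_{il}.
\end{equation}
For a scalar function $\varphi$ and a vector field $v$, the $L^2$ bound for the Gaussian divergence \cite[Section 1.3]{Nu} states that $|\E\langle\nabla\varphi,v\rangle|\le\|\varphi\|_2(\|v\|_2^2+\|\nabla v\|_2^2)^{1/2}$. Applying it to the entries of $X$ in each term of (\ref{liou}), and then using Cauchy--Schwarz, we get
\[
|\E\langle FT,V\rangle|\le\tfrac32\|X\|_2\big(\|V\|_2^2+\|\nabla V\|_2^2\big)^{1/2}.
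\]
By the product rule, $\nabla V$ is the sum of $F\nabla W$ and a contraction of $T$ with $W$ over one index. This contraction has Frobenius norm at most $\|T\|_F\|W\|_{\rm op}$. The square root in the last display is thus at most $\sqrt{K(0)}+\pi\sqrt{K(r)}/(2s)$. Altogether,
\[
K(0)-K(r)\le\frac{5\pi}{4s}K(r)+\frac32\sqrt{K(r)K(0)}\le\Big(\frac{5\pi}{4s}+\frac98\Big)K(r)+\frac12K(0).
\]
Since $s\le1$, this gives $K(0)\le13K(r)/s$.
\end{proof}

\subsection{The law of a KKT point}
We compare (\ref{P}) with a \emph{planted model}, in which the solution is drawn before the data. The model has parameters $\bar x\in\mathbb R^m\setminus\{0\}$ and $\mu>0$. Put $\alpha:=(1+\|\bar x\|^2)^{1/2}$. Draw a Gaussian $\xi\in\mathbb R^N$, and let $(\bar u,\bar v)$ be the point of the graph of $\partial h$ with $\mu\bar u+\bar v=\alpha\xi$. Then
\[
\Pi(\xi):=\mu\bar u/\alpha
\]
is the proximal mapping of $p\mapsto\mu\alpha^{-2}h(\alpha p/\mu)$. Next draw $G$ from the law $\Q$ with density proportional to
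\begin{equation}\label{tilt}
\exp\Big(-\frac N2\big(\|G\|_F^2+\|G\bar u\|^2+\|\bar v-G^\top\bar x\|^2\big)\Big).
\end{equation}
Finally set $b:=G\bar u$ and $d:=\bar v-G^\top\bar x$, so that $(\bar u,\bar x)\in\bar\Omega$. We write $\P_{\bar x,\mu}$ for the resulting law.

Let $\hat x:=\bar x/\|\bar x\|$ and $\Sigma:=(I+\bar u\bar u^\top)^{-1}$. Separating the row $\ell=G^\top\hat x$ in (\ref{tilt}) shows that
\begin{equation}\label{rep}
G=\hat x\ell^\top+H\Sigma^{1/2},\qquad
\ell=\|\bar x\|(\alpha^2I+\bar u\bar u^\top)^{-1}\bar v+(\alpha^2I+\bar u\bar u^\top)^{-1/2}\xi_0,
\end{equation}
where $\xi$, $\xi_0\in\mathbb R^N$ and $H:\mathbb R^N\to\hat x^\perp$ are independent and Gaussian. Given $c_0>0$, call the parameters \emph{admissible} if
\begin{equation}\label{adm}
\|\bar x\|\le R,\qquad c_0\le\mu\le1/c_0,\qquad |\E\langle\xi,\Pi(\xi)\rangle-\delta|\le\eta,\qquad \E\|\Pi(\xi)\|^2\le\delta-c_0 .
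\end{equation}
For $0\preceq D\preceq I$, let $\pi_m(D)\in[0,1]$ be the coefficient of $t^m$ in $\det(I-D+tD)$.

\begin{lemma}\label{plant}
There is $c_0>0$ such that the following holds for every Borel set $\mathcal E$ of quadruples $(\bar u,\bar v,\bar x,G)$. The probability that (\ref{P}) has a KKT point with $\|\bar\omega\|\le R$ and $(\bar u,d+G^\top\bar x,\bar x,G)\in\mathcal E$ is at most
\[
e^{-\sqrt N}+N^4\sup\,\P_{\bar x,\mu}\big(\mathcal E,\ \|G\|\le2,\ \pi_m(\nabla\Pi(\xi))>0\big)^{1/2}.
\]
The supremum is over admissible parameters, and is zero if there are none.
\end{lemma}
\begin{proof}
By (G2) we may assume, at a cost $e^{-cN}$, that $\|G\|\le2$ on $\mathcal E$. For $w\in\mathbb R^N$ and $x\in\mathbb R^m$, write $u=\Prox_h(w)$, $v=w-u$, $D=\nabla\Prox_h(w)$, $\alpha^2=1+\|x\|^2$ and $\beta^2=1+\|u\|^2$. The KKT points correspond to the solutions of
\[
\Psi(w,x):=(v-G^\top x,\ Gu)=(d,b).
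\]
Apply the area formula to the Lipschitz mapping $\Psi$ for fixed $G$, and then average over $G$. The probability in question is at most
\begin{equation}\label{KR}
\int_{\|u\|,\|x\|\le R}\varphi(w,x)\,\E_\Q\big[1_{\mathcal E}|\det\nabla\Psi|\big]\,dw\,dx .
\end{equation}
Here $\Q$ is the law (\ref{tilt}) at $(u,v,x)$, and $\varphi(w,x)$ is the density of $(d+G^\top x,\,b-Gu)$ at $(v,0)$.

\emph{Step 1: the determinant.} Let $\lambda_i$ be the eigenvalues of $D$. In an eigenbasis of $D$, the Schur complement and Cauchy--Binet formulas give
\[
\det\nabla\Psi=\det\begin{pmatrix}I-D&-G^\top\\GD&0\end{pmatrix}
=\sum_{|S|=m}(\det G_S)^2\prod_{i\in S}\lambda_i\prod_{i\notin S}(1-\lambda_i),
\]
where $G_S$ consists of the columns in $S$. The products add up to $\pi_m(D)$. Fix $S$, and write $G_S$ in orthonormal bases whose last $m-1$ vectors are orthogonal to $u$ and to $x$, respectively. Under $\Q$, the corresponding block of order $m-1$ is Gaussian and independent of the first row and column. These have norm at most $2$ on $\mathcal E$. Expand the determinant along them, and use the rotational invariance of the block. With $\Gamma_j$ the determinant of a Gaussian matrix of order $j$, this gives
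\[
\|1_{\mathcal E}\det G_S\|_{L^4(\Q)}\le2\|\Gamma_{m-1}\|_{L^4}+4\|\Gamma_{m-2}\|_{L^4}.
\]
Now $\E\Gamma_j^4=N^{-2j}\prod_{i\le j}i(i+2)\le(N^{-j}(j+1)!)^2$. Cauchy--Schwarz and Stirling's formula yield
\begin{equation}\label{det}
\E_\Q\big[1_{\mathcal E}|\det\nabla\Psi|\big]\le CN^{3/2}(\delta/e)^m\,\pi_m(D)\,\Q(\mathcal E)^{1/2}.
\end{equation}

\emph{Step 2: the density.} The vector $b-Gu$ has covariance $\beta^2I/N$. Given that it vanishes, $d+G^\top x$ is centred with covariance $\Theta/N$, where $\Theta=\alpha^2I-\|x\|^2\beta^{-2}uu^\top$. We have $\det\Theta\ge\alpha^{2N}\beta^{-2}$. Since $\Theta+\|x\|^2\beta^{-2}uu^\top=\alpha^2I$, Cauchy--Schwarz gives
$\|v+\mu u\|^2/\alpha^2\le\langle v,\Theta^{-1}v\rangle+\mu^2\beta^2/\|x\|^2$ for every $\mu\ge0$. Therefore
\begin{equation}\label{dens}
\varphi(w,x)\le\Big(\frac N{2\pi}\Big)^{(N+m)/2}\beta^{1-m}\alpha^{-N}
\exp\Big(-\frac{N\|v+\mu u\|^2}{2\alpha^2}+\frac{N\mu^2\beta^2}{2\|x\|^2}\Big).
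\end{equation}

\emph{Step 3: integration.} The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Take $\mu=0$ in (\ref{dens}) and use $\|v\|^2\ge\|w\|^2/2-R^2$. This shows that the region $\|x\|\le r_0$ contributes at most $C^Nr_0^m$ to (\ref{KR}). Fix $r_0>0$ so that this is at most $e^{-N}$.

Cover the remaining region by at most $CN$ pieces of the form $\beta\le\beta'\le(1+1/N)\beta$, where $\beta'$ is a power of $1+1/N$. On each piece take $\mu=\sqrt\delta\|x\|/\beta'$. Then $\mu\in[c,C]$, the last term in the exponent of (\ref{dens}) is at most $m/2$, and $(\beta\mu)^{-m}\le e\,\delta^{-m/2}\|x\|^{-m}$. Substitute $\xi=(v+\mu u)/\alpha$ for $w$. This change of variables is bi-Lipschitz, and
\[
\alpha^{-N}\pi_m(D)\,dw=\mu^{-m}\pi_m(\nabla\Pi(\xi))\,d\xi .
\]
On the piece, $\|\Pi(\xi)\|^2=\mu^2\|u\|^2/\alpha^2\le\delta\|x\|^2/\alpha^2\le\delta-2c_0$ for a small $c_0>0$. By (\ref{det}) and (\ref{dens}), the piece contributes at most
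\[
CN^{3/2}\Big(\frac m{2\pi e}\Big)^{m/2}\int_{r_0\le\|x\|\le R}\frac{\Upsilon(x,\mu)}{\|x\|^m}\,dx,\qquad
\Upsilon(x,\mu):=\E\Big[1_{\{\|\Pi\|^2\le\delta-2c_0\}}\,\pi_m(\nabla\Pi)\,\Q(\mathcal E)^{1/2}\Big],
\]
the expectation being over a Gaussian $\xi$. In polar coordinates, all the pieces together contribute at most $CN^{7/2}\sup\Upsilon$. For admissible parameters, Jensen's inequality bounds $\Upsilon$ by the square root in the statement.

\emph{Step 4: inadmissible parameters.} The first two conditions in (\ref{adm}) hold if $c_0$ is small. If the last one fails, then $\Upsilon\le e^{-cN}$ by (G1). Suppose that only the third fails. By (G1), $|\langle\xi,\Pi\rangle-\delta|\ge\eta/2$ except with probability $Ce^{-cN\eta^2}$. For $|t|\le1/2$, the change of variables $\xi\mapsto\xi+t\Pi(\xi)$ gives
\[
\E\Big[\det(I+t\nabla\Pi)\exp\big(-Nt\langle\xi,\Pi\rangle-Nt^2\|\Pi\|^2/2\big)\Big]=1 .
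\]
Moreover, $\det(I+t\nabla\Pi)\ge(1+t)^m\pi_m(\nabla\Pi)\ge e^{m(t-t^2)}\pi_m(\nabla\Pi)$. Taking $t=\pm\eta/8$, we obtain
\[
\E\Big[\pi_m(\nabla\Pi)\,1_{\{\|\Pi\|\le1,\ |\langle\xi,\Pi\rangle-\delta|\ge\eta/2\}}\Big]\le2e^{-N\eta^2/32}.
\]
Thus $\Upsilon\le Ce^{-cN^{3/5}}$, and the lemma follows.
\end{proof}

\subsection{The error bound}
We now work in the planted model. Write $\nu\in\mathbb R^m$ as $\nu_0\hat x+\nu_\perp$ with $\nu_\perp\perp\hat x$, and put $|\nu|_*:=(\|\nu_\perp\|^2+\nu_0^2/(2\alpha^2))^{1/2}$. The terms $\kappa\|p\|$ and $\kappa\|\nu\|$ in the next lemma are the gain that Theorem \ref{thIso} provides.

\begin{lemma}\label{test}
Let $(\bar x,\mu)$ be admissible, and let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be Gaussian, independent of each other and of $(\xi,\xi_0)$. There are a constant $\theta_0>0$ and a deterministic continuous function $\kappa=\kappa(\theta)\ge c\theta$ such that the following holds except with probability $e^{-cN^{4/15}}$. We have $\|\bar u\|\le C$. For all $\theta\in[\epsilon_N,\theta_0]$, all increments $(p,q)$, all $\nu$, and all $\xi^\circ=\sum_{j=1}^n\lambda_j\xi_j$ with $\sum\lambda_j^2=1$,
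\begin{align}
\langle\xi^\circ,\Sigma^{1/2}p\rangle&\le\sqrt\delta\,\|\Sigma^{1/2}p\|-c\kappa\|p\|+C\Delta,\label{I1}\\
\big\|\,\|\nu_\perp\|\Sigma^{1/2}\xi^\circ+\nu_0\ell-q\,\big\|&\ge\sqrt\delta\,|\nu|_*+c\kappa\|\nu\|-C\Delta,\label{I2}
\end{align}
where $\Delta:=\langle p,q\rangle/\theta+\kappa\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: the function $\kappa$.} Let $\bar\delta:=\E\langle\xi,\Pi(\xi)\rangle=N^{-1}\E\tr\nabla\Pi(\xi)$. Let $\phi$ be the function of Theorem \ref{thIso} for the proximal mapping $Z\mapsto\sqrt N\,\Pi(Z/\sqrt N)$. For an independent copy $\xi'$ of $\xi$, the Hermite expansion shows that
\[
\Lambda(r):=\E\big\langle\Pi(\xi),\Pi\big(r\xi+\sqrt{1-r^2}\,\xi'\big)\big\rangle
\]
satisfies $\Lambda(0)\ge0$ and $\Lambda'(r)=\bar\delta-\phi(r)/N\ge0$. By (\ref{adm}),
\[
\phi(0)/N\ge\int_0^1\phi(r)/N\,dr\ge\bar\delta-\Lambda(1)\ge c_0-\eta .
\]
For $0<\theta\le1$, let $\kappa(\theta)$ be the average of $\phi/N$ over $[\cos\theta,1]$. Theorem \ref{thIso} gives $c\theta\le\kappa(\theta)\le\bar\delta$. Put $\varepsilon:=\theta^2+\eta$. By taking $\theta_0$ small and $N$ large, we can make $\varepsilon/\kappa$ smaller than any given constant on $[\epsilon_N,\theta_0]$.

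\emph{Step 2: test increments.} For a unit vector $\lambda'\in\mathbb R^{n+1}$ and $\theta\in[\epsilon_N,\theta_0]$, put
\[
\xi':=\sum_{j=0}^n\lambda_j'\xi_j,\qquad \xi^\theta:=\xi\cos\theta+\xi'\sin\theta,\qquad
P:=\frac{\Pi(\xi^\theta)-\Pi(\xi)}\theta,\qquad Q:=\frac{\xi^\theta-\xi}\theta-P .
\]
Then $(\alpha\theta P/\mu,\ \alpha\theta Q)$ is an increment. We have $\E\|P\|^2=2\theta^{-2}(1-\cos\theta)(\bar\delta-\kappa)$ and
\[
\E\langle P,\xi'\rangle=\bar\delta\,\frac{\sin\theta}\theta,\qquad
\E\langle P,\xi\rangle=\bar\delta\,\frac{\cos\theta-1}\theta,\qquad
\E\langle P,\Pi(\xi)\rangle=-\frac\theta2\,\E\|P\|^2,\qquad \E\langle\xi',\Pi(\xi)\rangle=0 .
\]
The vector $P$ is $(2/\theta)$-Lipschitz in $(\xi,\xi')$. By (G1), these five inner products are within $\eta$ of their means, except with probability $Ce^{-cN\eta^2\epsilon_N^2}=Ce^{-cN^{4/15}}$. Take a union bound over a $1/N$-net of the pairs $(\lambda',\theta)$ with at most $e^{Cn\log N}$ points. We may also assume that $\xi$, $\Pi(\xi)$ and all $\xi_j$ have norm at most $2$, so that $\|\bar u\|,\|\bar v\|\le C$. The inner products and their means are then $(Cn/\epsilon_N)$-Lipschitz in $(\lambda',\theta)$. Hence, with the stated probability, for all $(\lambda',\theta)$,
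\begin{equation}\label{mom}
\|P\|^2=\delta-\kappa+O(\varepsilon),\qquad \langle P,\xi'\rangle=\delta+O(\varepsilon),\qquad
|\langle P,\xi\rangle|+|\langle P,\bar u\rangle|+|\langle P,\bar v\rangle|\le C\theta,
\end{equation}
and $|\langle\xi',\bar u\rangle|\le C\eta$. The last bound implies $\|\Sigma^{1/2}\xi'-\xi'\|\le C\eta$. From (\ref{mom}) we get $\langle P,Q\rangle=\kappa+O(\varepsilon)\le2\kappa$. Using (\ref{cyc}) in both orders, we obtain
\begin{equation}\label{flat}
\langle p,Q\rangle\le C\Delta,\qquad \langle P,q\rangle\le C\Delta .
\end{equation}

\emph{Step 3: proof of (\ref{I1}).} Take $\xi'=\xi^\circ$ and $P^\sharp:=P+\theta^{-1}(1-\cos\theta)\xi$, so that $\theta^{-1}\xi^\circ\sin\theta=P^\sharp+Q$. By (\ref{mom}),
\[
\|\Sigma^{-1/2}P^\sharp\|^2=\|P^\sharp\|^2+\langle P^\sharp,\bar u\rangle^2=\delta-\kappa+O(\varepsilon)\le\delta-\kappa/2 .
\]
Thus $\langle P^\sharp,p\rangle\le(\sqrt\delta-\kappa/4)\|\Sigma^{1/2}p\|$. Together with (\ref{flat}), this gives
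\[
\langle\xi^\circ,\Sigma^{1/2}p\rangle\le(\sqrt\delta-\kappa/4)\|\Sigma^{1/2}p\|+C\varepsilon\|p\|+C\Delta .
\]
Since $\|\Sigma^{1/2}p\|\ge c\|p\|$, inequality (\ref{I1}) follows.

\emph{Step 4: proof of (\ref{I2}).} We may assume $\nu\ne0$. Let $\zeta$ be the vector on the left of (\ref{I2}). Put $s:=(\|\nu_\perp\|^2+\nu_0^2/\alpha^2)^{1/2}$ and take $\xi'=(\|\nu_\perp\|\xi^\circ+\nu_0\xi_0/\alpha)/s$. By (\ref{rep}), $\ell':=\ell-\xi_0/\alpha$ is a combination of $\bar u$ and $\bar v$ with bounded coefficients, and $\zeta=s\xi'+\nu_0\ell'-q+O(\eta s)$. Hence
\[
\sqrt{\delta-\kappa/2}\,\|\zeta\|\ge\langle P,\zeta\rangle\ge s\delta-C(\varepsilon s+\theta|\nu_0|+\Delta).
\]
As $\delta-\kappa/2\ge\delta/3$, it follows that $\|\zeta\|\ge(\sqrt\delta+\kappa/4)s-C(\varepsilon s+\theta|\nu_0|+\Delta)$. Finally, for a larger constant $C'$,
\[
\sqrt\delta\,(s-|\nu|_*)\ge\frac{\sqrt\delta\,\nu_0^2}{4\alpha^2s}\ge C\theta|\nu_0|-C'\theta^2s .
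\]
Since $s\ge\|\nu\|/\alpha$, this proves (\ref{I2}).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thEB}
Suppose that Assumption \ref{ass} holds, and let $R\ge1$. There is $C=C(\delta_0,R)$ such that, for $N\ge C$, the following holds with probability at least $1-e^{-N^{1/4}}$. We have $\|G\|\le2$, and every KKT point $\bar\omega$ with $\|\bar\omega\|\le R$ satisfies
\begin{equation}\label{EB}
\min\{1,\|\omega-\bar\omega\|\}\le C\big(\|\R(\omega)\|^{1/2}+N^{-1/6}\big)\qquad\text{for all }\omega .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{plant} and (G2), and since $4/15>1/4$, it suffices to work in an admissible planted model. There we must show that the event that $\|G\|\le2$ and (\ref{EB}) fails has probability at most $e^{-cN^{4/15}}$. By (\ref{rep}),
\[
\|Gp\|\ge\max_{\|\lambda\|=1}\langle\lambda,H\Sigma^{1/2}p\rangle,\qquad
\|G^\top\nu-q\|=\max_{\|\lambda\|=1}\big[\langle\Sigma^{1/2}\lambda,H^\top\nu_\perp\rangle+\langle\lambda,\nu_0\ell-q\rangle\big].
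\]
Condition on $(\xi,\xi_0)$. Apply (G3) to $H$ and to $H^\top$, with index $i=(p,q,\nu,\theta)$ and with Gaussian vectors $\xi_1\in\mathbb R^N$ and $\chi\in\hat x^\perp$. The maxima of the two comparison processes are at least
\[
\|\chi\|\|\Sigma^{1/2}p\|+\langle\xi_1,\Sigma^{1/2}p\rangle\qquad\text{and}\qquad
\big\|\,\|\nu_\perp\|\Sigma^{1/2}\xi_1+\nu_0\ell-q\,\big\|-\|\chi\|\|\nu_\perp\| .
\]
By (G1) we may assume $|\|\chi\|-\sqrt\delta|\le\eta$. Bound the first expression by (\ref{I1}) with $\xi^\circ=-\xi_1$, and the second by (\ref{I2}) with $\xi^\circ=\xi_1$. It follows that, except with probability $e^{-cN^{4/15}}$,
\[
\|Gp\|\ge c\kappa\|p\|-C\Delta\qquad\text{and}\qquad\|G^\top\nu-q\|\ge c\kappa\|\nu\|-C\Delta
\]
for all increments, all $\nu$ and all $\theta\in[\epsilon_N,\theta_0]$.

Let $r\in\K(\omega)$ and $t:=\|\omega-\bar\omega\|$. By (\ref{res}), $\langle p,q\rangle\le t\|r\|$, so
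\[
\|r\|\ge c\kappa t-C\big(t\|r\|/\theta+\kappa\theta\big).
\]
Take $\theta=c_1\min\{1,t\}$ with a small constant $c_1\le\theta_0$. Either $\theta<\epsilon_N$, or the last inequality applies and yields $\|r\|\ge c\kappa\theta\ge c\theta^2$. In both cases $\min\{1,t\}\le C(\|r\|^{1/2}+\epsilon_N)$.

For an arbitrary $\omega=(u,x)$, put $u':=\Prox_h(u+d+G^\top x)$. Then $(u-u',Gu'-b)$ belongs to $\K(u',x)$ and has norm at most $3\|\R(\omega)\|$. Apply the bound just proved to $(u',x)$, and use $\|u-u'\|\le\|\R(\omega)\|$.
\end{proof}

The next result shows that no exponent larger than $1/2$ is possible in (\ref{EB}), even if $N^{-1/6}$ is replaced by any other quantity that tends to zero.

\begin{proposition}\label{sharp}
Let $\psi$ be the piecewise linear function that interpolates $s^2/2$ at the integers, and let $h(u)=N^{-1}\sum_i\psi(\sqrt Nu_i)$. Under Assumption \ref{ass}, there are $t_0,C>0$, depending only on $\delta_0$, with the following property. For each fixed $t\in(0,t_0]$, with probability tending to one as $N\to\infty$, there are a KKT point of norm at most $C$ and a point $\omega$ such that
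\[
\dist(\omega,\bar\Omega)\ge t/3\qquad\text{and}\qquad\|\R(\omega)\|\le Ct^2\sqrt{\log(1/t)} .
\]
\end{proposition}
\begin{proof}
Proposition \ref{bdd} gives a bounded KKT point $\bar\omega$, and by Theorem \ref{thEB} all KKT points lie within $C\epsilon_N$ of it. By Lemma \ref{plant}, it suffices to find, in an admissible planted model, a point with $\|\omega-\bar\omega\|\ge t/2$ and the stated residual. We may assume $\|G\|\le2$ and $\pi_m(\nabla\Pi(\xi))>0$, and we may discard events of probability $e^{-c(t)N}$.

Almost surely $\nabla\Pi(\xi)$ is diagonal, with entry $1$ where $\sqrt N\bar u_i\notin\mathbb Z$ and $0$ elsewhere. So there are exactly $m$ indices of the first kind. Put $L:=C_1\sqrt{\log(1/t)}$ with a large constant $C_1$. The events $0<\dist(\sqrt N\bar u_i,\mathbb Z)\le Lt$ are independent. Each says that $\alpha\sqrt N\xi_i/\mu$ lies in a set of period $1+1/\mu$ and of measure $2Lt$ per period, and so has probability at most $CLt$. By Hoeffding's inequality, we may assume that $\mathcal I:=\{i:\dist(\sqrt N\bar u_i,\mathbb Z)>Lt\}$ has at least $m-j+2$ elements, where $j:=\lceil CLtN\rceil\le m/2$.

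Given $(\xi,\xi_0)$, choose a subspace of dimension $m-j$ whose vectors are supported on $\mathcal I$ and orthogonal to $\bar u$ and $\ell$. On this subspace $G=H$. The $j$th smallest singular value of a Gaussian matrix of order $m-1$ is at most $Cj/N$, except with probability $e^{-cj}$; see \cite{Sz} and \cite[Theorem 1.6]{Wei}. By interlacing, the unit vector $p$ of the subspace that minimizes $\|Gp\|$ satisfies $\|Gp\|\le CLt$.

Given a random sign, $p$ is uniform on the unit sphere of the subspace. Let $p'$ be $p$ with its entries truncated at $\pm L/\sqrt N$. Then $\E\|p-p'\|^2\le Ce^{-cL^2}\le t^2/4$, and by concentration on the sphere we may assume $\|p-p'\|\le t$. The choice of $\mathcal I$ makes $(tp',0)$ an increment. The point $\omega=(\bar u+tp',\bar x)$ therefore has residual at most $t\|Gp'\|\le CLt^2$.
\end{proof}

\section{Convergence rate}\label{sec4}
We first apply the error bound to (\ref{alg}), and then go further for a linearized version. As in Sun et al.\ \cite{SYZZ}, we view (\ref{alg}) as a relaxed proximal point method. Define $M\succeq0$ by
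\[
\|\omega\|_M^2:=\|y\|_\S^2+\|z\|_\T^2+\sigma^{-1}\|x-\sigma\B^*z\|^2 .
\]
The optimality conditions of (\ref{alg}) say that $r^k:=M(\tilde\omega^k-\omega^k)\in\K(\omega^k)$. For $\bar\omega\in\bar\Omega$, put $E_k:=\|\tilde\omega^k-\bar\omega\|_M$ and $s_k:=\|\tilde\omega^k-\omega^k\|_M$. Expanding the squares gives
\begin{equation}\label{desc}
E_k^2-E_{k+1}^2=2\rho\langle r^k,\omega^k-\bar\omega\rangle+\rho(2-\rho)s_k^2 ,
\end{equation}
and the inner product is nonnegative by (\ref{res}). Let $a:=\tilde\omega^k-\omega^k$ and $a':=\tilde\omega^{k+1}-\omega^{k+1}$. Monotonicity of $\K$ between $\omega^k$ and $\omega^{k+1}$ gives $\|a'-a\|_M^2\le-\rho\langle a,a'-a\rangle_M$, and hence $s_{k+1}\le s_k$. Summing (\ref{desc}) now yields
\begin{equation}\label{step}
s_k\le Ck^{-1/2}E_{\lfloor k/2\rfloor}.
\end{equation}

The \emph{restarted p-GADMM} combines the Halpern form of (\ref{alg}) from \cite{SYZZ} with restarts, which are standard under error bounds \cite{AHLL}. Its $j$th epoch consists of $2^j$ iterations of (\ref{alg}), with the last line replaced by
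\[
\tilde\omega^{i+1}:=\tfrac1{i+2}\,\tilde\omega^0+\tfrac{i+1}{i+2}\big(\tilde\omega^i+\rho(\omega^i-\tilde\omega^i)\big).
\]
The final point $\tilde\omega^{2^j}$ starts the next epoch. The point $\omega^{2^j}$ computed from it is the output $\omega^{[j]}$.

\begin{theorem}\label{thGen}
Suppose that the event of Theorem \ref{thEB} occurs, and let $\bar\omega$ be a KKT point with $\|\bar\omega\|\le R$. Let $\sigma>0$, $\rho\in(0,2)$ and $\|\tilde\omega^0\|\le R$. Let $\S,\T\succeq0$ have norm at most $R$, with $\S+\sigma\A\A^*\succ0$ and $\T+\sigma\B\B^*\succ0$. There is $C=C(\delta_0,R,\sigma,\rho)$ such that:
\begin{itemize}
\item[(i)] p-GADMM satisfies $\|\omega^k-\bar\omega\|\le C(k^{-1/2}+N^{-1/6})$ for all $k\ge C$;
\item[(ii)] the restarted p-GADMM satisfies $\|\omega^{[j]}-\bar\omega\|\le C(2^{-j}+N^{-1/6})$ for all $j\ge C$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $\|M\|\le C$, and so $\|\R(\omega^k)\|\le Cs_k$. Whenever $s_k$ is below a small constant, (\ref{EB}) gives
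\begin{equation}\label{use}
E_k+\|\omega^k-\bar\omega\|\le C(s_k^{1/2}+\epsilon_N).
\end{equation}

(i) By (\ref{step}), this applies for $k\ge C$. While $E_k$ exceeds a large multiple of $\epsilon_N$, (\ref{desc}) and (\ref{use}) give $E_{k+1}^2\le E_k^2-cE_k^4$. As $E_k$ is nonincreasing, $E_k\le C(k^{-1/2}+\epsilon_N)$. Then (\ref{step}) gives $s_k^{1/2}\le C(k^{-1/2}+\epsilon_N)$, and (\ref{use}) proves the claim.

(ii) Let $E^{[j]}$ be the value of $E_0$ in epoch $j$. The Halpern iteration satisfies $E_i\le E_0$ and $\rho s_i\le2E_0/(i+1)$; see \cite{Lie} and \cite[Proposition 2.9]{SYZZ}. For $j\ge C$, (\ref{use}) therefore gives
\[
E^{[j+1]}+\|\omega^{[j]}-\bar\omega\|\le C\big((2^{-j}E^{[j]})^{1/2}+\epsilon_N\big)\le\tfrac14E^{[j]}+C(2^{-j}+\epsilon_N).
\]
The claim follows by induction.
\end{proof}

An error bound does not prevent the iterates from circling slowly around $\bar\omega$, which is why (i) is weaker than (ii). We now rule this out for the following instance of (\ref{alg}). It takes $u=(y,z)$ as the first block, has no second block, and uses $\S=\tau I-\sigma G^\top G$. It needs only matrix-vector products and the proximal mappings of $f$ and $g$, which are evaluated in parallel.

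\medskip\noindent\textbf{Algorithm 1} (parallel linearized p-GADMM).
\begin{itemize}
\item[Step 0.] Choose $\sigma>0$, $\tau>4\sigma$, $\rho\in(0,2)$ and $\tilde\omega^0=(\tilde u^0,\tilde x^0)$.
\item[Step 1.] For $k=0,1,\dots$, compute
\[
\begin{cases}
u^k:=\Prox_{h/\tau}\Big(\tilde u^k+\tau^{-1}\big[d+G^\top\big(\tilde x^k-\sigma(G\tilde u^k-b)\big)\big]\Big),\\
x^k:=\tilde x^k-\sigma(Gu^k-b),\\
\tilde\omega^{k+1}:=\tilde\omega^k+\rho(\omega^k-\tilde\omega^k).
\end{cases}
\]
\end{itemize}

\begin{theorem}\label{thLin}
Suppose that Assumption \ref{ass} holds. Run Algorithm 1 with fixed $\sigma,\tau,\rho$ from a deterministic point with $\|\tilde\omega^0\|\le R$. There is $C=C(\delta_0,R,\sigma,\tau,\rho)$ such that, for $N\ge C$, the following holds with probability at least $1-e^{-N^{1/4}}$. If $\bar\omega$ is a KKT point with $\|\bar\omega\|\le R$, then for all $k\ge1$,
\[
\|\omega^k-\bar\omega\|\le C\Big(\frac1k+N^{-1/6}\Big),\qquad
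\|\R(\omega^k)\|\le\frac C{\sqrt k}\Big(\frac1k+N^{-1/6}\Big).
\]
\end{theorem}
\begin{proof}
The iterates are continuous functions of $(\bar u,\bar v,\bar x,G)$. By Lemma \ref{plant}, we may therefore work in an admissible planted model, assume $\|G\|\le2$, and discard events of probability $e^{-cN^{4/15}}$. Here $M=\operatorname{diag}(\tau I-\sigma G^\top G,\ \sigma^{-1}I)$, so $cI\preceq M\preceq CI$.

\emph{Step 1: conditioning.} Condition on $(\xi,\xi_0)$. Since $b=G\bar u$ and $d=\bar v-G^\top\bar x$, iteration $k$ is determined by the first three of the products
\[
G(\tilde u^k-\bar u),\qquad G^\top\big(\tilde x^k-\bar x-\sigma G(\tilde u^k-\bar u)\big),\qquad G(u^k-\bar u),\qquad G^\top(x^k-\bar x).
\]
By (\ref{rep}), each of the four amounts to one product with $H$ or $H^\top$. Apply Lemma \ref{cond} to these products for $k<\lfloor n/2\rfloor$, adding a pair of zero vectors if $n$ is odd. The resulting $\xi_1,\dots,\xi_n$ are independent of $(\xi,\xi_0)$, so we may assume the conclusions of Lemma \ref{test}. By (G2), we may also assume that $\|\Xi\|\le\eta$ and that the singular values of $(\chi_1,\dots,\chi_n)$ lie within $\eta$ of $\sqrt\delta$. Put $A:=A_0\Sigma^{1/2}$. Its range lies in $\hat x^\perp$, and $\|A\|\le2$.

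\emph{Step 2: two inequalities along the iterates.} Fix $k<\lfloor n/2\rfloor$. Write $\omega^k-\bar\omega=(p,\nu)$, $t=\|(p,\nu)\|$ and $r=r^k$ as in (\ref{res}). Since $\langle r,\omega^k-\bar\omega\rangle\ge0$, we have $cE_k\le t+\|r\|\le CE_k\le C$. Let $\theta\in[\epsilon_N,\theta_0]$.

By Lemma \ref{cond}, $(r_2)_\perp=H\Sigma^{1/2}p$ differs from $Ap+B^\top\Sigma^{1/2}p$ by at most $\eta\|p\|$. Moreover, $\|Ap\|\ge(\sqrt\delta-\eta)\|\Sigma^{1/2}p\|$, and $\|B^\top\Sigma^{1/2}p\|$ is the maximum over $\xi^\circ$ of the left side of (\ref{I1}). Thus
$\|Ap-(r_2)_\perp\|\le\|Ap\|-c\kappa\|p\|+C\Delta$, and
\begin{equation}\label{F1}
\langle Ap,r_2\rangle\ge\|Ap\|\big(\|Ap\|-\|Ap-(r_2)_\perp\|\big)\ge c\kappa\|p\|^2-Ct\Delta .
\end{equation}

Similarly, $r_1+A^\top\nu$ differs from $q-\nu_0\ell-\Sigma^{1/2}B\nu_\perp$ by at most $\eta\|\nu\|$, and $B\nu_\perp=\|\nu_\perp\|\xi^\circ$ for some $\xi^\circ$ as in Lemma \ref{test}. Put $Y:=\|r_1+A^\top\nu\|$ and $Y_0:=(\sqrt\delta+\eta)|\nu|_*\ge\|A^\top\nu\|$. By (\ref{I2}), $Y\ge Y_0+c\kappa\|\nu\|-C\Delta$. Hence
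\begin{equation}\label{F2}
2\langle A^\top\nu,r_1\rangle+\|r_1\|^2\ge Y^2-Y_0^2\ge2Y_0(Y-Y_0)\ge c\kappa\|\nu\|^2-Ct\Delta .
\end{equation}

Take $\theta=c_1t$ with a small constant $c_1$, which is allowed if $t\ge\epsilon_N/c_1$. Since $\kappa\ge c\theta$, (\ref{F1}) and (\ref{F2}) give
\begin{equation}\label{flux}
\tau\langle Ap,r_2\rangle+\sigma^{-1}\langle A^\top\nu,r_1\rangle\ge ct^3-C\big(\langle p,q\rangle+\|r\|^2\big).
\end{equation}
If $t\le\|r\|$, then (\ref{flux}) holds trivially with a large $C$. So (\ref{flux}) can fail only when $\|r\|<t<\epsilon_N/c_1$, and in that case $E_k\le C\epsilon_N$.

\emph{Step 3: a modified energy.} Write $M(\tilde\omega^k-\bar\omega)=(a_1^k,a_2^k)=a^k$, and put $\Phi_k:=\langle Aa_1^k,a_2^k\rangle$. Then $|\Phi_k|\le CE_k^2$, and
\[
a^{k+1}=a^k-\rho r,\qquad a^k=(\tau p-\sigma G^\top r_2,\ \nu/\sigma)+r .
\]
Consequently,
\[
\Phi_k-\Phi_{k+1}=\rho\big(\tau\langle Ap,r_2\rangle+\sigma^{-1}\langle A^\top\nu,r_1\rangle\big)+O(\|r\|^2).
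\]
By (\ref{desc}) and (\ref{res}), $E_k^2-E_{k+1}^2\ge c(\langle p,q\rangle+\|r\|^2)$. For a small constant $\gamma>0$, the energy $V_k:=E_k^2+\gamma\Phi_k$ lies between $E_k^2/2$ and $2E_k^2$. Whenever (\ref{flux}) holds, it satisfies
\[
V_k-V_{k+1}\ge c(t^3+\|r\|^2)\ge cV_k^{3/2}.
\]
Each such step increases $V_k^{-1/2}$ by at least a constant. Since $E_k$ is nonincreasing, we get $E_k\le C(1/(k+1)+\epsilon_N)$ for $k\le\lfloor n/2\rfloor$. The same bound follows for all larger $k$, because $1/n\le\epsilon_N$. The two claims now follow from $\|\omega^k-\bar\omega\|\le CE_k$ and from (\ref{step}).
\end{proof}

\section{Conclusion}\label{sec5}
The linear rate of p-GADMM in \cite{WX} assumes an error bound. For Gaussian data, proportionally many constraints and bounded KKT points, we have shown that a square-root error bound holds for every convex objective, up to an additive term of order $N^{-1/6}$. Its constant does not depend on the dimension, and its exponent is optimal. For accuracies $\epsilon\ge CN^{-1/6}$, the restarted and the parallel linearized versions of p-GADMM need $O(1/\epsilon)$ iterations.

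Several questions remain open. We have not tried to optimize the additive term. For the two-block scheme (\ref{alg}) without restarts we prove only the rate $k^{-1/2}$. Proposition \ref{sharp} concerns the error bound, and is not a lower bound for the iterates from a fixed starting point. Finally, Theorem \ref{thIso} makes no reference to the constraints, but the rest of the analysis uses the Gaussian law of $G$, $b$ and $d$, and does not cover sparse or structured data.

\end{document}
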